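# Polynomial-Time Bandit Dispatch for Crowdsourced Video Analytics: Vanishing Loss per Task for Smooth Rewards, and 1/3 + ε for Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*—Crowdsourcing platforms that share capacity-limited workers must learn where to send their tasks. The mechanism Crowd² is claimed to have logarithmic regret, but it can lose almost half of the optimal welfare in every slot. We bound the loss per slot of polynomial-time learners after a polynomial setup. Let rewards lie in $[1/\kappa,1]$, and let $\nu$ be the largest number of tasks that can be served at once. For fixed $\kappa$ and growing $\nu$, our decentralized mechanism earns a fraction $1-(1-1/\kappa)/e-o(1)$ of the optimum, without knowing any reward gap. The fraction rises to $1-o(1)$ in the video model with bounded parameters and Lipschitz curves. If the platforms' reward vectors have dimension $d\ge2$ and each worker holds boundedly many tasks, the loss is $O(\nu^{d/(d+1)})$, which is optimal unless NP = RP. For arbitrary rewards, a second mapping, computed by one worker in polynomial time for fixed $\varepsilon$, loses at most $(1/3+\varepsilon)\nu$.**

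## I. Introduction

Crowdsourcing platforms hand video analytics tasks to a shared pool of workers. Each worker has limited capacity, and the profit of a task on a worker must be learned from noisy feedback. Chen et al. [1] model this as a multi-agent bandit with knapsack constraints. Their main theorem states that, given a minimum reward gap, their mechanism Crowd² has regret $O(\log T)$ against the optimal dispatch.

That theorem does not hold as stated, and improving it raises three challenges.

First, the mapping step of Crowd² is only a 2-approximation. Section II-A shows that its regret can be linear, with almost half of the optimal welfare OPT lost in each slot. The quantity to improve is therefore the loss per slot that remains after learning.

Second, the offline problem is an APX-hard generalized assignment problem (GAP) [2]. The best published ratio that we know of is $1-1/e+\varepsilon_0$, for a tiny constant $\varepsilon_0>0$ [3], [4].

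Third, platforms know neither the reward gap nor one another's rewards, so it is desirable to exploit similarities between tasks without identifying them.

Existing bandit methods need an exact optimizer [5], [6] or inherit the ratio of an approximate one [7], [8]. In this paper we improve the optimization itself. Workers turn sampled sets of tasks into *seats*, which any task of no larger demand may take. The loss is then controlled by the metric entropy of the platforms' reward vectors. For arbitrary rewards, we combine a local search over small coalitions of workers with a linear program that penalizes load. Table I lists the results. The coalition mapping also gives a $(2/3-\varepsilon)$-approximation for GAP with unit profits.

**TABLE I. Loss per slot after learning, for rewards in $[1/\kappa,1]$ and at most $\nu$ tasks served at once. Our bounds omit a tunable term $\varepsilon\,\mathrm{OPT}$.**

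| Method | Further conditions | Loss |
|---|---|---|
| Mapping of [1], [8] | none | up to $\mathrm{OPT}/2$ |
| [7] with the oracle of [4] | none | $(1/e-\varepsilon_0)\mathrm{OPT}$, at worst about $0.368\nu$ |
| Theorem 1 | none | $(1-1/\kappa)\mathrm{OPT}/e+O(\nu^{2/3})$ |
| Theorem 2 | fixed $\varepsilon$, one worker computes | $(1/3+\varepsilon)\nu$ |
| Corollary 1 | regular video model | $O(\nu/\log\nu)$ |
| Corollary 1, Theorem 3 | dimension $d\ge2$, bounded tasks per worker | $O(\nu^{d/(d+1)})$, optimal unless NP = RP |

## II. System Model

### A. Motivating Case

Take two platforms and two workers, with all demands and capacities equal to 1. For $0<\eta<1/4$, let platform $n$ earn the deterministic reward $u_{nm}$ on worker $m$, where
$$u_{11}=1,\quad u_{21}=1-\eta,\quad u_{12}=1-2\eta,\quad u_{22}=\eta .$$
The gap $\delta_{\min}$ of [1] is positive, and all estimates are exact. In the mapping of [1], worker 1 takes platform 1. Worker 2 then sees the improvements $-2\eta$ and $\eta$, and takes platform 2. The welfare is $1+\eta$, while the optimum is $2-3\eta$. Every exploitation slot adds $1-4\eta$ to the regret, which contradicts Theorem 1 of [1].

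### B. System Settings and Models

**Tasks and Workers.** There are $N$ platforms, each with one task per slot, and $M$ workers. Task $n$ has demand $c_n>0$, worker $m$ has capacity $C_m$, and each task fits alone on each worker. A *dispatch* gives the workers disjoint sets of tasks within their capacities. Unserved tasks earn zero. Let $\nu$ be the largest number of tasks in a dispatch, and let $N_{\max}=\max_m C_m/\min_n c_n$.

**Rewards.** Rewards are i.i.d. over slots, and a platform observes its own reward when served. We scale the range $[u^{\min},u^{\max}]$ of [1] to $[1/\kappa,1]$. Let $u_{nm}$ be the mean reward and OPT the largest mean welfare of a dispatch. Then $\nu/\kappa\le\mathrm{OPT}\le\nu$ and $\min(N,M)\le\nu\le N$.

**Similarity.** Put $\operatorname{dist}(n,n')=\max_m|u_{nm}-u_{n'm}|$. Let $D(r)$ be the least number of groups of diameter at most $r$ that cover the platforms. The rewards have *dimension* $d$ if $D(r)\le Ar^{-d}$ on $(0,1]$, for a fixed constant $A$.

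**Video Model.** In [1], a task with frame rate $f_n$ and resolution $s_n$ has profit
$$\tilde r_{nm}=V_n+G_n\big(\phi_m(f_n)\psi_m(s_n)\big)-\theta_mf_ns_n^2>0,$$
and its reward is $\ln(1+\rho\tilde r_{nm})/u^{\max}$. Here $\phi_m,\psi_m$ are accuracy curves with values in $[0,1]$, $G_n$ is a revenue curve, and $\theta_m$ is an energy price. We call the model *regular* if:

- the randomness lies in $(\phi_m,\psi_m,\theta_m)$, whose law depends only on the worker;
- $f_n,s_n,V_n,G_n(0),\theta_m$ lie in fixed bounded intervals, and $\rho,u^{\max}$ are fixed;
- all curves have a fixed Lipschitz constant.

These conditions are ours, whereas [1] assumes concave curves. Among our upper bounds, only Corollary 1(ii) uses them.

### C. Problem Formulation

As in [1], the regret is measured against the true optimum:
$$\mathcal R(T)=T\cdot\mathrm{OPT}-\mathbb E[\text{total reward in slots }1,\dots,T].$$
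A slot may also carry one round of messages between platforms and workers. Our analysis charges full regret to every slot spent on messages.

## III. Online Algorithm Design

### A. Dispatch with Multi-agent Bandit

Fix $\varepsilon\in(0,1)$ and put $\xi=\varepsilon/(10\kappa)$.

**Algorithm 1: Dispatch**

1. *Exploring.* In round-robin order, with at most one task per worker, sample every pair $\lceil\ln(2NM/\xi)/(2\xi^2)\rceil$ times. Platform $n$ keeps its sample means $\hat u_{nm}$.
2. *Mapping.* Run Alg. 2. Among its candidate dispatches, select one of largest estimated welfare. Any one worker can add up the totals.
3. *Exploiting.* Play that dispatch from then on.

### B. Mapping upon Seats

We write $x_m=(x_{nm})_n$ for the vector of worker $m$.

**Algorithm 2: Seats**

1. *Pricing.* Start with prices $p_n=0$, and run $R=\lceil NM/\xi\rceil^2$ rounds. In round $r$, platform $n$ quotes $\hat u_{nm}-p_n$ to worker $m$. The worker accepts a feasible set $S_m^r$ whose total quote is within $\xi/M$ of the maximum. A platform accepted $a_n^r$ times adds $(a_n^r-1)/(M\sqrt R)$ to its price and clips it to $[0,1]$.

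   Afterwards, each platform withdraws from all but its first $R$ acceptances. Let $x_{nm}$ be the fraction of the sets $S_m^r$ that still contain $n$.

For each $K=1,\dots,N$, Steps 2–4 produce one candidate.

2. *Sampling.* Call a set *large* if it has more than $K$ tasks, and *small* otherwise. Put $\zeta_m=\sum_{r:\,S_m^r\text{ large}}|S_m^r|/(RK)$. If $\zeta_m\ge1$, set $y_m=x_m$. Otherwise, draw a small set $S'$ uniformly from the worker's list. Independently, select each large set $S$ in the list with probability $|S|/(RK)$, or none with probability $1-\zeta_m$. Set
$$y_m=\tfrac K{|S|}\mathbf 1_S+\big(1-\tfrac K{|S|}\big)\mathbf 1_{S'}\ \text{ if } S \text{ is selected},\qquad y_m=\mathbf 1_{S'}\ \text{ otherwise}.$$
3. *Cutting.* Lay intervals of lengths $y_{nm}$ on a line in nonincreasing order of demand, and cut the line into unit pieces. The last piece may be shorter. Each piece is a seat, whose size is the largest demand occurring in it. Discard the first seat, unless $y_m=\mathbf 1_{S'}$.
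4. *Matching.* Task $n$ may take any retained seat of size at least $c_n$, and values a seat of worker $m$ at $\hat u_{nm}$. Seat prices start at zero. While an unseated task has a seat of positive net value, it takes its best seat, evicts the holder, and raises that price by $\xi/N$.

The knapsacks in Step 1 are solved by dynamic programming on rounded quotes. Platforms communicate only with workers, and the algorithm never computes $\operatorname{dist}$ or $D$.

**Running Example.** Suppose two workers both sample the same task. Ordinary rounding leaves one of them idle. Here the spare seat goes to a smaller task that nobody sampled, and little is lost if the two tasks have similar rewards.

### C. Mapping upon Coalitions

The second mapping applies to general GAP. Capacities are scaled to 1, and each admissible pair has a demand $c_{nm}\le1$ and a profit $w_{nm}\in[0,1]$. A *fractional dispatch* is a vector $x\ge0$ on admissible pairs with $\sum_mx_{nm}\le1$ and $\sum_nc_{nm}x_{nm}\le1$. For a set $S$ at worker $m$, write $w(S)$ for its total profit and $\ell(S)$ for its largest profit, with $\ell(\emptyset)=0$.

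To *round* $x$ for a linear objective, cut each $x_m$ into seats as above, keeping the first seats. Compute a maximum matching for the objective. Then remove the task in the first seat of each overloaded worker.

**Algorithm 3: Coalitions.** Put $L=\lceil4/\varepsilon\rceil$ and $k=L^2(L+1)$. Round profits down to multiples of $1/L$.

1. *Opening.* Give each pair (task, profit value) a counter, initially zero. While an unopened worker $m$ has a feasible bundle of $k$ tasks whose counters $(n,w_{nm})$ are below $L$, *open* it and increment those counters. The remaining workers are *closed*.
2. *Exchanging.* A state gives the closed workers disjoint feasible sets $S_m$ of at most $k$ tasks. It gives the open workers an optimal fractional dispatch $x$ of the other tasks. Put
$$U=\sum_mw(S_m)+w\cdot x,\qquad H=\sum_m\ell(S_m).$$
A move gives new sets to at most $k^L$ closed workers, removes their tasks from the other workers, and recomputes $x$. Starting from empty sets, apply moves while one raises $U+H$ by at least $1/(LM)$. Round $x$ for the objective $w$ to complete the first candidate.
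3. *Penalizing.* Maximize $\sum_{n,m}(w_{nm}-c_{nm})x_{nm}$ over fractional dispatches to all workers. Round for this objective to obtain the second candidate.
4. Return the candidate of larger profit.

## IV. Performance Analysis

Lemmas 1–4 lead to Theorem 1, and Lemma 5 leads to Theorem 2. Theorem 3 is the lower bound. For Alg. 2, write $\bar x_n=\sum_mx_{nm}$, $X=\sum_n\bar x_n$ and $Y_n=\sum_my_{nm}$. Lemmas 2–4 are conditional on the outcome of Step 1.

**Lemma 1** (Exploration and Pricing). *Always $\bar x_n\le1$ and $X\le2\nu$. With probability at least $1-\xi$, all estimates are within $\xi$ of their means, and then $u\cdot x\ge\mathrm{OPT}-5\xi\nu$.*

*Proof.* See Appendix A, via projected gradient steps. □

**Lemma 2** (Unbiased Seats). *The vectors $y_m\in[0,1]^N$ are independent, and $\mathbb Ey_m=x_m$. Each is deterministic or has total mass at most $2K$. Every matching to retained seats is a dispatch. The expected number of discarded seats is at most $2\nu/K$, and none is discarded if $K\ge\min(N,N_{\max})$.*

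*Proof.* See Appendix B. □

Let $\mathcal F$ be the class of functions $g$ from platforms to $[0,1]$ such that
$$g(n)\le g(n')+\operatorname{dist}(n,n')\quad\text{whenever } c_{n'}\le c_n .$$
Put $Z=\sup_{g\in\mathcal F}\sum_n(Y_n-\bar x_n)g(n)$. Define $Z_0$ in the same way with $\operatorname{dist}$ replaced by zero.

**Lemma 3** (Uniform Deviation). *For every $\delta\in(0,1]$, with absolute constants,*
$$\mathbb EZ=O\Big(\delta\nu+\sqrt{K\nu}\int_\delta^1\sqrt{D(r)/r}\,dr\Big),\qquad \mathbb EZ_0=O(\sqrt{K\nu}).$$

*Proof.* See Appendix C, via chaining. □

**Lemma 4** (Value of the Seats). *Let $W$ be the largest true welfare of a matching to all seats, including the discarded ones. Then $\mathbb EW\ge u\cdot x-\mathbb EZ$. Moreover, for $\theta\in\{0,1/\kappa\}$,*
$$\mathbb EW\ge\Big(1-\frac{1-\theta}e\Big)u\cdot x-\theta\,\mathbb EZ_0 .$$

*Proof.* See Appendix D, via matching duality. □

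**Lemma 5** (Additive Bound for GAP). *For fixed $\varepsilon$, Alg. 3 is deterministic, runs in polynomial time, and returns profit at least $\mathrm{OPT}-(1/3+\varepsilon)\nu$. In particular, it is a $(2/3-\varepsilon)$-approximation when all admissible pairs have profit 1.*

*Proof.* See Appendix E, via an exchange graph of out-degree at most one. □

**Theorem 1** (Bounded Loss). *Alg. 1 uses time per slot polynomial in the input length, $\kappa$ and $1/\varepsilon$. There is $T_0=\mathrm{poly}(N,M,\kappa,1/\varepsilon)$ such that, for every $T$,*
$$\mathcal R(T)\le(\Lambda+\varepsilon\,\mathrm{OPT})\,T+T_0\,\mathrm{OPT}.\tag{1}$$
*Here $\Lambda$ is the smallest of the following quantities, whose hidden constants are absolute:*

- *(a) $\mathrm{OPT}/e$;*
- *(b) $(1-1/\kappa)\,\mathrm{OPT}/e+O(\nu^{2/3})$;*
- *(c) the infimum, over integers $K\ge1$ and $\delta\in(0,1]$, of*
$$O\Big(\frac\nu K\mathbf 1\{K<N_{\max}\}+\delta\nu+\sqrt{K\nu}\int_\delta^1\sqrt{D(r)/r}\,dr\Big).$$

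*Proof.* See Appendix F, combining Lemmas 1–4. □

**Corollary 1** (Vanishing Loss per Task). *Take $\varepsilon=1/(2N)$, so that $\varepsilon\,\mathrm{OPT}<1$, and let $\nu\ge2$.*

*(i) For rewards of dimension $d\ge2$,*
$$\Lambda=O\big(\min\{N_{\max}^{1/(d+1)}\nu^{d/(d+1)},\ \nu^{(d+1)/(d+2)}\}\big).$$

*(ii) In the regular video model, $\Lambda=O(\nu/\log\nu)$. If the revenue curves come from a fixed finite list, then (i) applies with $d=3$.*

*Proof.* See Appendix F. □

**Theorem 2** (Arbitrary Rewards). *Suppose that one worker collects the estimates and adds the output of Alg. 3 to the candidates. Then (1) holds with $\Lambda$ replaced by $\min\{\Lambda,(1/3+\varepsilon)\nu\}$. The additional computation is polynomial for fixed $\varepsilon$.*

*Proof.* See Appendix F, using Lemma 5. □

**Theorem 3** (Matching Lower Bound). *Fix an integer $d\ge1$ and $\beta<1$. There is $c>0$ such that, unless NP = RP, no mechanism running in time polynomial in $T$ and the input length guarantees*
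$$\mathcal R(T)\le cN^{d/(d+1)}T+\mathrm{poly}(N,M)\,T^\beta\quad\text{for all }T$$
*on the instances with $\kappa=2$, $N_{\max}<4$ and $D(r)\le r^{-d}$. With $N^{1/3}$ in place of $N^{d/(d+1)}$, the same holds for regular video instances with concave curves and $N_{\max}<4$.*

*Proof.* See Appendix G, via three-dimensional matching. □

**Corollary 2** (Flexibility and Eventual Logarithmic Regret).

*(i) Suppose that at most $N$ platforms are present at once, and that there are $J$ announced joins or departures at arbitrary times fixed in advance. Restarting at each change gives regret at most $\sum_t(\Lambda_t+\varepsilon\,\mathrm{OPT}_t)+(J+1)T_0N$, where the index $t$ refers to the platforms present in slot $t$.*

*(ii) For fixed platforms with a unique optimal dispatch, a variant computed by one worker satisfies (1) with $2\varepsilon$ in place of $\varepsilon$, and also $\mathcal R(T)=O(\log T)$. It needs no gap and uses polynomially many operations per slot, but the hidden constant is exponential in $N$.*

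*Proof.* See Appendix H. □

**Remarks.** Bound (1) says that the regret against the benchmark $(1-\varepsilon)\mathrm{OPT}-\Lambda$ does not grow with $T$. Theorem 3 shows that a linear term is unavoidable if the other constants are to be polynomial. It matches Corollary 1(i) for $d\ge2$ and bounded $N_{\max}$.

Some gaps remain. For bounded $N_{\max}$ and finitely many revenue curves, the exponent in the video model lies between $1/3$ and $3/4$. Theorem 2 is additive and does not give the ratio $2/3$ for unequal rewards. The exponent in its running time is $(1/\varepsilon)^{O(1/\varepsilon)}$. All results are theoretical, and we report no experiments.

## V. Related Work

### A. Bandits for Dispatch

Wang et al. [8] studied the same capacity model and proved logarithmic regret against half of the optimum. Crowd² [1] uses the same mapping, due to Cohen et al. [9]. Kveton et al. [5] and Shi et al. [6] obtained logarithmic regret with an exact optimizer, and Corollary 2(ii) is a direct use of [5]. Bounded regret below an approximation factor is a known phenomenon; see Quinn and Aggarwal [10].

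These works concern learning for a given offline guarantee. Our exploration is standard, and our contribution is the benchmark that it reaches.

### B. Generalized Assignment

Shmoys and Tardos [11] introduced the cutting used in both of our mappings. Nutov et al. [12] obtained $1-1/e$ for worker-independent profits. Fleischer et al. [3] obtained it in general by independent sampling from the configuration program, and Feige and Vondrák [4] added the constant $\varepsilon_0$. Chekuri and Khanna [2] proved APX-hardness through three-dimensional matching, which is also our starting point.

The closest work on structured instances is the approximation scheme of Fairstein et al. [13], which covers a constant number of worker types. After grouping workers, it can also give a ratio $1-\varepsilon$ for regular video rewards, with a running-time exponent that depends on $\varepsilon$. Theorem 1 instead uses one polynomial-time algorithm, needs no grouping, and attains the optimal rate under the conditions above.

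### C. Related Techniques

The pricing uses online gradient steps [14], and the matching uses the auction of [15]. The form of bound (b) parallels the curvature bounds of [16]. Lemmas 3 and 4 follow the link between geometric matching and empirical processes [17], [18]. Alg. 3 draws on non-oblivious local search [19] and on cutting long exchanges into bounded pieces [20].

We have not found in these works the entropy bound for dispatch, its matching lower bound, or the combination that yields $1/3$.

## VI. Conclusion

The half of the welfare that Crowd² can lose is largely avoidable. Reusable seats make the loss per task vanish for low-dimensional or regular video rewards. Coalition exchanges reduce it to $1/3+\varepsilon$ for arbitrary rewards. A multiplicative ratio of $2/3$ for unequal rewards remains open.

## Appendix

### A. Proof of Lemma 1

Hoeffding's inequality and a union bound give the accuracy claim. The withdrawals give $\bar x_n\le1$. If each worker draws one of its $R$ sets independently, task $n$ is covered with probability at least $1-e^{-\bar x_n}\ge(1-1/e)\bar x_n$. The covered tasks can be served together, so $X\le2\nu$.

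Now consider the sets before withdrawal. Let $p_n^r$ be the price in round $r$, and put $A_n=\sum_ra_n^r$. For $q\in[0,1]$, clipping and $|a_n^r-1|\le M$ give
$$(p_n^{r+1}-q)^2\le(p_n^r-q)^2+\frac{2(p_n^r-q)(a_n^r-1)}{M\sqrt R}+\frac1R .$$
Summing over $r$ with $q=\mathbf 1\{A_n>R\}$ yields
$$(A_n-R)_+\le\sum_rp_n^r(a_n^r-1)+M\sqrt R .$$
Let $\widehat{\mathrm{OPT}}$ be the optimum for $\hat u$. Each worker could have accepted its set in that optimum, so in every round
$$\sum_m\sum_{n\in S_m^r}\hat u_{nm}-\sum_np_n^r(a_n^r-1)\ge\widehat{\mathrm{OPT}}-\xi .$$
The withdrawals remove reward at most $\sum_n(A_n-R)_+$. Averaging over rounds gives
$$\hat u\cdot x\ge\widehat{\mathrm{OPT}}-\xi-NM/\sqrt R\ge\widehat{\mathrm{OPT}}-2\xi .$$
With accurate estimates, $\widehat{\mathrm{OPT}}\ge\mathrm{OPT}-\xi\nu$ and $u\cdot x\ge\hat u\cdot x-2\xi\nu$. The claim follows because $\nu\ge1$. □

### B. Proof of Lemma 2

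If $\zeta_m\ge1$, then $y_m=x_m$. Suppose that $\zeta_m<1$. Then the fraction $z$ of large sets is below 1, so a small set exists. Each large set has expected weight $\frac{|S|}{RK}\cdot\frac K{|S|}=\frac1R$. The remaining expected weight $1-z$ is shared equally by the $(1-z)R$ small sets. Hence $\mathbb Ey_m=x_m$, and the mass of $y_m$ is at most $K+K$.

In all cases $y_m$ is a convex combination of feasible sets, so $\sum_nc_ny_{nm}\le C_m$. The size of seat $j+1$ is at most the average demand in the full piece $j$. Thus the seats after the first have total size at most $C_m$. If $y_m=\mathbf 1_{S'}$, all seats together fit, because $S'$ is feasible.

Worker $m$ discards a seat with probability at most $\zeta_m\le\sum_nx_{nm}/K$. Summing gives $2\nu/K$. If $K\ge\min(N,N_{\max})$, no set is large. □

### C. Proof of Lemma 3

Deterministic workers contribute zero to $Z$, so omit them. By symmetrization, with independent uniform signs $\sigma_m$,
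$$\mathbb EZ\le2\,\mathbb E\sup_{g\in\mathcal F}\sum_m\sigma_m\langle y_m,g\rangle .$$
Condition on $y$. Let $\bar Y$ be its total mass, which we may assume is positive. Let $\|\cdot\|$ be the $L_2$ norm for the probability weights $Y_n/\bar Y$. For every function $g$, Cauchy–Schwarz gives
$$\sum_m\langle y_m,g\rangle^2\le2K\bar Y\|g\|^2,\qquad \Big|\sum_m\sigma_m\langle y_m,g\rangle\Big|\le\bar Y\|g\|.\tag{2}$$

We use [18, Theorem 2.7.5]. For every probability measure on the line, the monotone functions into $[0,1]$ have an $r$-cover in $L_2$ of size $\exp(O(1/r))$, with an absolute constant.

Partition the platforms into $D(r)$ groups of diameter at most $r$. For $g\in\mathcal F$, let $\tilde g(n)$ be the minimum of $g(n')$ over the members $n'$ of the group of $n$ with $c_{n'}\le c_n$. Then $\tilde g\le g\le\tilde g+r$, and $\tilde g$ is monotone in the demand on each group. Covering each group separately gives a $2r$-cover of $\mathcal F$ of size $\exp(O(D(r)/r))$.

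If $\delta>1/2$, the second inequality in (2) already proves the bound. Otherwise put $r_j=2^{-j}$, and let $j_*$ be the last index with $r_{j_*}\ge2\delta$. Let $g_j$ approximate $g$ in the $2r_j$-cover, with $g_0=0$. The increments $g_j-g_{j-1}$ have norm at most $6r_j$ and take $\exp(O(D(r_j)/r_j))$ values. By (2) and the subgaussian maximal inequality, level $j$ contributes
$$O\Big(\sqrt{K\bar Y}\,r_j\sqrt{D(r_j)/r_j}\Big)=O\Big(\sqrt{K\bar Y}\int_{r_{j+1}}^{r_j}\sqrt{D(r)/r}\,dr\Big).$$
The remainder $g-g_{j_*}$ contributes at most $8\delta\bar Y$. Sum over $j\le j_*$, and use $\mathbb E\bar Y\le2\nu$ with Jensen's inequality. For $Z_0$, take $D\equiv1$ and let $\delta\to0$. □

### D. Proof of Lemma 4

Fix $y$. Matching duality gives nonnegative task prices $p_n$ and seat prices whose sum is $W$. A seat of worker $m$ has price at least $u_{n'm}-p_{n'}$ for each task $n'$ that fits it. Define
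$$\pi_{nm}=\max\Big\{0,\ \max_{n':\,c_{n'}\le c_n}(u_{n'm}-p_{n'})\Big\}.$$
Every seat of $m$ whose piece contains part of task $n$ has price at least $\pi_{nm}$. Pieces have length at most 1, so
$$W\ge\sum_np_n+\sum_{n,m}y_{nm}\pi_{nm}.\tag{3}$$

*First bound.* Put
$$g(n)=\min\Big\{1,\ \min_{n':\,c_{n'}\le c_n}\big(p_{n'}+\operatorname{dist}(n,n')\big)\Big\}.$$
The triangle inequality gives $g\in\mathcal F$. Also $p_n\ge g(n)\ge\bar x_ng(n)$ and $\pi_{nm}\ge u_{nm}-g(n)$. Hence (3) gives $W\ge u\cdot y-Z$. Take expectations.

*Second bound.* Now put
$$g(n)=\min\Big\{\theta,\min_{n':\,c_{n'}\le c_n}p_{n'}\Big\},\qquad q_n=p_n-g(n)\ge0,\qquad b_{nm}=u_{nm}-\theta\ge0 .$$
All rewards are at least $\theta$, so $\pi_{nm}\ge\theta-g(n)$. Also $\pi_{nm}\ge u_{nm}-p_n$. Together these give
$$\pi_{nm}\ge\theta-g(n)+(b_{nm}-q_n)_+ .$$
The function $g$ is nonincreasing in the demand and lies in $[0,\theta]$. Therefore (3) gives
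$$W\ge\theta\sum_nY_n-\theta Z_0+\sum_n\Big(q_n+\sum_my_{nm}(b_{nm}-q_n)_+\Big).$$
Put $Y_n(\tau)=\sum_{m:\,b_{nm}>\tau}y_{nm}$. The last bracket equals $q_n+\int_{q_n}^\infty Y_n(\tau)\,d\tau$, which is at least $\int_0^\infty\min\{1,Y_n(\tau)\}\,d\tau$. Independence gives
$$\mathbb E\min\{1,Y_n(\tau)\}\ge1-\prod_{m:\,b_{nm}>\tau}(1-x_{nm})\ge(1-1/e)\sum_{m:\,b_{nm}>\tau}x_{nm}.$$
Thus $\mathbb EW\ge\theta X+(1-1/e)(u\cdot x-\theta X)-\theta\,\mathbb EZ_0$. Finally, use $X\ge u\cdot x$. □

### E. Proof of Lemma 5

We may assume $\nu\ge1$. Let $(S_m^*)$ be optimal for the rounded profits, with value $U^*\ge\mathrm{OPT}-\nu/L$. Put $H^*=\sum_m\ell(S_m^*)$, and let $b^*$ count the nonempty sets. Each nonempty set has $w(S_m^*)-\ell(S_m^*)+1\le|S_m^*|$. Hence
$$U^*-H^*+b^*\le\nu.\tag{4}$$

**The second candidate.** Cutting turns a fractional dispatch into a fractional matching. By integrality, the maximum matching has at least the same objective value. The removals make it feasible, as in Appendix B.

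In Step 3, the linear program has value at least $U^*-b^*$. Removing a task from an overloaded worker costs at most 1, which is less than that worker's load. The load penalty therefore pays for all removals, and the candidate has profit
$$A_2\ge U^*-b^*.\tag{5}$$

**Few workers are open.** The tasks that occur in bundles can be served together, so there are at most $\nu$ of them. Each occurs in at most $L(L+1)$ bundles. Hence at most $L(L+1)\nu/k=\nu/L$ workers are open.

**A reference solution.** For a closed worker $m$, fewer than $k$ tasks of $S_m^*$ have counters below $L$. Let $Q_m$ consist of these tasks and a most profitable task of $S_m^*$, if there is one. Then $|Q_m|\le k$.

Every other task of $S_m^*$ lies, with the same profit, in the bundles of $L$ distinct open workers. Give a fraction $1/L$ of it to each of them. Let open workers also keep their own sets from $S^*$. Their loads are then at most $1+1/L$.

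Scaling by $L/(L+1)$ gives a fractional dispatch $x^*$ to open workers that avoids all the $Q_m$. The scaling loses at most $\nu/L$. The open workers account for at most $\nu/L$ of $H^*$. Therefore
$$\sum_m\big(w(Q_m)+\ell(Q_m)\big)+w\cdot x^*\ge U^*+H^*-2\nu/L.\tag{6}$$

**The exchange graph.** Consider the final state of Step 2. In each nonempty $S_m$, fix a most profitable task and call it the *leader*. Draw an arc $m\to m'$ if $m'\ne m$ and the leader of $m$ lies in $Q_{m'}$. Out-degrees are at most 1, in-degrees are at most $k$, and there are at most $\nu$ arcs.

Each component is a tree directed to a root, or contains exactly one cycle. From each cyclic component with more than $L$ vertices, delete one cycle arc. In all the trees, group the arcs by depth modulo $L$ and delete the smallest group. At most $2\nu/L$ arcs are deleted in total. Every remaining component has at most $k^L$ workers.

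For each component $\Gamma$, consider the move that gives $Q_m$ to every $m\in\Gamma$. Put $Q_\Gamma=\bigcup_{m\in\Gamma}Q_m$. We add the changes in $U+H$ over these moves, each applied separately to the final state.

**Closed workers.** Put $U_c=\sum_mw(S_m)$. Replacing the sets contributes
$$\sum_m\big(w(Q_m)+\ell(Q_m)\big)-(U_c+H).$$
A move can also take tasks from workers outside its component. Each task is taken by at most one move, so the non-leaders cost at most $U_c-H$. A leader is taken only across a deleted arc, at a cost of at most 2. The closed workers thus contribute at least
$$\sum_m\big(w(Q_m)+\ell(Q_m)\big)-2U_c-4\nu/L.\tag{7}$$

**Open workers.** Let $P_\Gamma$ be the tasks in the support of $x^*$ that are now held by workers of $\Gamma$. Attach the rest of that support to an extra empty move, whose true gain is zero. Let $\lambda_{m\Gamma}$ be the load that $x^*$ puts on worker $m$ through $P_\Gamma$. Then $\sum_\Gamma\lambda_{m\Gamma}\le1$.

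After the move $\Gamma$, build a fractional dispatch as follows. Delete $Q_\Gamma\cup P_\Gamma$ from $x$, multiply what remains at worker $m$ by $1-\lambda_{m\Gamma}$, and add $x^*$ on $P_\Gamma$. This is feasible and uses only tasks that no closed worker holds. It gains at least
$$w\cdot x^*|_{P_\Gamma}-w\cdot x|_{Q_\Gamma\cup P_\Gamma}-\sum_m\lambda_{m\Gamma}\sum_nw_{nm}x_{nm}.$$
The sets $Q_\Gamma\cup P_\Gamma$ are disjoint, so these gains total at least $w\cdot x^*-2w\cdot x$.

**Combining the bounds.** There are at most $M$ nonempty moves, and each gains less than $1/(LM)$. Their total is at most $\nu/L$. With (6) and (7), this gives $2U\ge U^*+H^*-7\nu/L$.

Rounding $x$ loses at most 1 per open worker. The first candidate therefore has profit $A_1$ with $2A_1\ge U^*+H^*-9\nu/L$. By (4) and (5),
$$3\max(A_1,A_2)\ge2A_1+A_2\ge3U^*-\nu-9\nu/L .$$
The output has profit at least $\mathrm{OPT}-\nu/3-4\nu/L$, as required. For unit profits, $\nu=\mathrm{OPT}$.

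For the running time, a bundle is found by testing the $k$ smallest eligible tasks. Since $U+H\le2N$, at most $2NLM$ moves are applied. Each search examines polynomially many moves for fixed $\varepsilon$. □

### F. Proof of Theorems 1 and 2 and Corollary 1

**Theorem 1.** There are at most $NM$ seats, so each auction ends after at most $NM(N/\xi+1)$ bids. At the end, empty seats have price zero. Each task is within $\xi/N$ of its best net value, counting zero for staying out. By weak duality, the matching is within $\xi$ of the best one for $\hat u$. All other steps are also polynomial, which gives $T_0$ and the running time.

Suppose that the estimates are accurate, and fix $K$. The selected dispatch has true welfare at least
$$W-\#\{\text{discarded seats}\}-3\xi\nu .$$
Take expectations and apply Lemmas 1–4. The loss is at most $8\xi\nu$ plus one of three quantities:

- Quantity (a) comes from $\theta=0$ and $K=N$.
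- Quantity (b) comes from $\theta=1/\kappa$ and $K=\lceil\nu^{1/3}\rceil$.
- Quantity (c) comes from the first bound of Lemma 4. For $K>N$, use the run with $K=N$.

Inaccurate estimates add at most $\xi\,\mathrm{OPT}$. Since $\nu\le\kappa\,\mathrm{OPT}$, we have $8\xi\nu+\xi\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}$. Each setup slot costs at most OPT, which proves (1).

**Theorem 2.** With accurate estimates, Lemma 5 shows that the selected dispatch has true welfare at least $\mathrm{OPT}-(1/3+\varepsilon)\nu-2\xi\nu$. The rest of the argument is unchanged.

**Corollary 1(i).** The integral in (c) is $O(\delta^{-(d-1)/2})$. Choose $\delta=\min\{1,(K/\nu)^{1/(d+1)}\}$. The last two terms are then $O(\nu(K/\nu)^{1/(d+1)})$. Take $K=\lceil N_{\max}\rceil$ or $K=\lceil\nu^{1/(d+2)}\rceil$.

**Corollary 1(ii).** Evaluate two platforms on the same draw of $(\phi_m,\psi_m,\theta_m)$. Regularity gives
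$$\operatorname{dist}(n,n')=O\big(|f_n-f_{n'}|+|s_n-s_{n'}|+|V_n-V_{n'}|+\|G_n-G_{n'}\|_\infty\big).$$
A finite list of revenue curves therefore gives dimension 3.

In general, approximating the Lipschitz curves on a grid gives $D(r)\le e^{A/r}$ for a constant $A$. Take $\delta=\min\{1,2A/\ln\nu\}$ and $K=\lceil\nu^{1/4}\rceil$. The integral is at most $2\nu^{1/4}$, so $\Lambda=O(\nu/\log\nu+\nu^{7/8})$. □

### G. Proof of Theorem 3

We use Petrank's theorem [21]. For some constant $\gamma>0$, the following problem is NP-hard. A three-dimensional matching instance has $3h$ elements, each in a bounded number of triples. One must decide whether it has $h$ disjoint triples (YES) or at most $(1-\gamma)h$ (NO). We may assume that the number $t$ of triples satisfies $h\le t=O(h)$.

**Construction.** Put $B=\lceil h^{1/d}\rceil$ and $\delta=1/(100B)$. For each class $i=1,\dots,B$, put $e_i=4^{i-B}/100$ and create:

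- one worker per triple, of capacity $6(1/6+e_i)$;
- one *light* task per element, of weight 2;
- $2(t-h)$ *heavy* tasks, of weight 3.

A task of class $i$ has demand equal to its weight times $1/6+e_i$. Rewards are deterministic and equal $1/2$, except that a light task earns a bonus $\delta/2$ on any worker whose triple contains its element.

Then $N=B(h+2t)$ and $N_{\max}<4$, and the input has polynomial length. There are at most $4h$ distinct reward vectors, at distance at most $\delta/2$ from one another. So $D(r)=1$ for $r\ge\delta/2$, and otherwise $D(r)\le4B^d\le r^{-d}$.

**YES instances.** In each class, the matched triples take their light tasks, and every other worker takes two heavy tasks. The welfare is $(N+3\delta Bh)/2$.

**NO instances.** Consider a dispatch with $z$ unserved tasks. Capacities are at most $1.06$, so a worker holds weight at most 6. If a worker of class $i$ holds weight exactly 6, it has no task of a higher class, because $2e_{i+1}>6e_i$. Call a worker *pure* if it holds weight 6, all from its own class.

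Put $\lambda_i=1+i/(10B)$. Give a task of class $i$ the score $\lambda_i$ times its weight, and give a worker of class $i$ the budget $6\lambda_i$. Total score equals total budget. A pure worker uses exactly its budget. Any other worker leaves at least $1/(5B)$ unused, since it either holds weight at most 5 or holds weight 6 with a task of a lower class.

The unused budget equals the score of the unserved tasks, which is at most $3.3z$. Hence at most $16.5Bz$ workers are impure, and they earn at most $50Bz$ bonuses.

In each class, at most $h$ pure workers hold light tasks, three each. Those that earn three bonuses correspond to disjoint triples. So the pure workers of a class earn at most $(3-\gamma)h$ bonuses. Twice the welfare is therefore at most
$$N-z+\delta\big(50Bz+(3-\gamma)Bh\big)\le N+(3-\gamma)\delta Bh .$$
The YES and NO bounds differ by $\Delta=\gamma h/200=\Omega(N^{d/(d+1)})$.

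**Reduction.** Choose $c$ so that $cN^{d/(d+1)}\le\Delta/4$. For a polynomial $T$, the assumed guarantee gives average regret at most $\Delta/2$. On a YES instance, Markov's inequality shows that with probability at least $1/2$ some slot exceeds the NO bound. On a NO instance, no slot does. Hence NP = RP.

**Video instances.** Use $B=h^2$ instead, still with $\delta=1/(100B)$, so that $\Delta=\Omega(N^{1/3})$. Give the tasks of element $j\in\{1,\dots,3h\}$ the frame rate $1+j/(3h)$, and give heavy tasks the frame rate 1. Put $\delta'=2(2^\delta-1)\le1/(50h^2)$.

Let $\phi_m$ interpolate linearly, on this grid, the values $\frac12-\frac14(f-2)^2$, raised by $\delta'$ at the three elements of worker $m$. Its second differences are at most $-1/(18h^2)+2\delta'<0$. So it is concave, and it is 1-Lipschitz.

Take $\psi_m\equiv1$, $s_n=1$, $G_n(a)=a$, $\theta_m=0$, $V_n=\frac12+\frac14(f_n-2)^2$, $\rho=1$ and $u^{\max}=\ln4$. The rewards are exactly those of the construction. The demands are allowed because [1] gives each platform its own demand factor. □

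### H. Proof of Corollary 2

For (i), apply (1) between consecutive changes.

For (ii), we use the bounds of [5] for CombUCB1 with an exact optimizer and a unique optimum. With $NM$ items and at most $N$ chosen at once, its regret over $t$ rounds is $O(N^2M(1+\log t)/\Delta_*)$, where $\Delta_*$ is the gap to the second-best dispatch. It is also at most $47\sqrt{N^2Mt\log t}+5N^2M$.

At a slot $T_1$, switch from Alg. 1 to CombUCB1, run in blocks of $(M+1)^N+1$ slots. Play one dispatch throughout each block, and use the rewards of its first slot for the update. In the other slots, find the next dispatch by examining one assignment per slot. The first dispatch is computed in the same way before the switch.

This multiplies both regret bounds by at most the block length. The first bound gives $O(\log T)$. The second is sublinear and does not depend on the rewards. So $T_1$ can be chosen from $N,M,\kappa,\varepsilon$ alone such that the regret after the switch is at most $\varepsilon T/\kappa\le\varepsilon T\,\mathrm{OPT}$ for all $T\ge T_1$. □
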